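# Distributed Online Gradient-Free Optimization at the Rate–Distortion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents minimizes a time-varying smooth and strongly convex loss. In each round, an agent sees a few values of its own loss and sends a few bits per link. We show that the best dynamic regret is governed by two properties of the global minimizer: how accurately its trajectory can be described at the available bit rate, and how far it moves while a message crosses the network. This holds for every shift-invariant class of trajectories, with constants that do not depend on the dimension. On a fixed network, and up to constant factors in rate and regret, agents with one finite difference per transmitted word do as well as agents who know all their future losses.

Suppose the steps of the minimizer lie in an unconditional convex body $K$ and the graph has diameter $D$. Then the minimax regret per round, with two function values and $O(\log n)$ bits, is of order $(\max_{v\in K}\|v\|_{2/3}+D\max_{v\in K}\|v\|_2)^2$. None of the bounds involves gradient variation or heterogeneity. A version of the algorithm that knows only a speed limit adapts to every class in the long run.

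**Index Terms.** Distributed online optimization, bandit feedback, communication compression, dynamic regret, metric entropy.

## I. Introduction

In distributed online optimization, agents on a graph follow the moving minimizer of the average of their losses. Performance is measured by dynamic regret, and the bounds depend on how quickly the problem changes. For smooth and strongly convex losses, gradient tracking gives a bound in terms of path length and gradient variation [2]. A single learner with several gradients per round attains the squared path length [3]. With gradient feedback, one can also exploit dynamical models or sparse representations of the trajectory [4], [5].

Limited bandwidth makes the problem harder. The optimal static regret with contractive compressors is known up to logarithms [6], and dynamic regret bounds with quantized messages are given in [7]. In control and information theory, entropy determines the bit rate needed to follow particular dynamical systems and random processes [8], [9]. There, the encoder observes the state that it has to describe.

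A second difficulty is that gradients may be unavailable. Gaussian finite differences [10] lead to tracking and dynamic regret guarantees that grow polynomially with the dimension $m$ [11], [12]. Sparsity of the gradients reduces this dependence [13].

Zhu, Shi, Xu, Cao and Chen [1] treat both difficulties together. Their method compresses the changes of its iterates and of its gradient trackers. The resulting bound charges for the drift of the minimizer, the variation of the local gradients, and their heterogeneity at the optimum, with coefficients polynomial in $m$. Even for static losses, the heterogeneity term can be linear in the horizon.

Compressing changes rests on the idea that only what is new has to be sent. This suggests a limit for such methods. The agents need to learn only the motion of the minimizer, which may be far simpler than the losses. However, no agent observes that motion, and the gradients need not share its structure. We ask whether the network can nevertheless pay only for describing the minimizer. We show that it can.

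**Table I. Related guarantees.** Here $\delta_t$ is the step of the minimizer, and $r$ is the number of finite differences that can be taken and sent per round.

| Reference | Feedback | Messages | Regret | Bound depends on | Lower bound |
|---|---|---|---|---|---|
| [2] | Gradient | Exact | Dynamic | Path length, gradient variation | – |
| [6] | Gradient | Compressed vectors | Static | Compression ratio, spectral gap | Yes |
| [7] | Two values | Quantized vectors | Dynamic | $m$, $\sqrt T$, path length, gradient variation | – |
| [1] | Two values | Compressed vectors | Dynamic | $m$, $\sum\lVert\delta_t\rVert^2$, gradient variation, heterogeneity | – |
| Theorems 1, 2 | Two or more values | One or more bits | Dynamic | Distortion of the trajectories at rate $cr$, displacement in $D$ rounds | Yes |

The contributions are as follows.

- For every shift-invariant class of trajectories, we bound the minimax dynamic regret above and below by its distortion–rate function plus a delay term (Theorem 1).
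- For steps bounded in an arbitrary norm, the dimension is replaced by an entropy constant of the unit ball. For unconditional norms we compute this constant and obtain the minimax regret on every graph, with no logarithmic gap (Theorem 2).
- We give a squared path-length bound in every norm, with no gradient variation or heterogeneity term (Theorem 3). We also give one algorithm that adapts to all classes (Theorem 4).

The closest idea is that of Jalali and Maleki [14], who turn a compression code into a procedure that recovers a fixed signal from random linear measurements. Here the recovery must be causal, errors must not accumulate, and the measurements pass through unknown gradient maps that change every round.

Several tools are borrowed. Modular summation goes back to [15] and is used for decentralized learning in [16]. Periodic quantization of random projections appears in [17], shared directions in [18], and zooming in [19]. Our decoder is a form of defensive forecasting [20], and its analysis resembles a good-$\lambda$ inequality [21].

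Section II gives the model, Section III the algorithm and the theorems, and Section IV examples. Section V concludes. The longer proofs are in the Appendix.

*Notation.* $\|\cdot\|$ is the Euclidean norm, and $\|v\|_{2/3}=(\sum_i|v_i|^{2/3})^{3/2}$. The positive constants $c,C$ may change from line to line. They depend only on the condition number $\kappa$, and at most polynomially. We write $A\asymp A'$ if $cA'\le A\le CA'$.

## II. Preliminaries

### A. Problem Formulation

There are $n\ge2$ agents on a connected undirected graph with diameter $D$ and edge connectivity $\lambda$. The local losses $f_{i,t}:\mathbb R^m\to\mathbb R$ are fixed in advance, and $f_t=\frac1n\sum_if_{i,t}$. In round $t$, agent $i$ does the following, in order:

1. It commits to a decision $x_{i,t}$.
2. It evaluates $f_{i,t}$ at no more than $q+1$ points, where $q\ge1$.
3. It sends a string of $B\ge1$ bits to each neighbor.

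The feedback in [1], called one-point there, is the case $q=1$. The agents know the graph and share a random seed.

**Assumption 1.** Each $f_t$ is $\mu$-strongly convex and $L$-smooth, where $\mu$ and $L$ are known. We put $\kappa=L/\mu$.

This assumption is in force throughout. The local losses need only be measurable.

Let $x_t^\star$ be the minimizer of $f_t$. Let $x_0^\star=0$ be the common starting point, and put $\delta_t=x_t^\star-x_{t-1}^\star$.

**Definition 1 (Dynamic regret).**
$$R_T=\max_i\sum_{t=1}^T\big(\mathbb E f_t(x_{i,t})-f_t(x_t^\star)\big).$$

By convexity, $R_T$ also bounds the regret of the average decision, which is the measure used in [1].

### B. Compression of Trajectories

For a subset $A$ of a normed space and a real $\beta\ge0$, let $\operatorname{ent}(A,\beta)$ be the infimum of the radii for which at most $2^\beta$ balls cover $A$.

**Definition 2 (Drift class).** A drift class $\Theta$ is a set of paths $(\theta_t)_{t\ge0}$ in $\mathbb R^m$ with $\theta_0=0$ and uniformly bounded steps. It contains the zero path. It is shift-invariant: if $\theta\in\Theta$ and $a\ge0$, then $(\theta_{a+t}-\theta_a)_{t\ge0}\in\Theta$.

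Let $\Theta_T$ be the set of restrictions to $t=1,\dots,T$, with the norm $\|\theta\|_T^2=\frac1T\sum_{t\le T}\|\theta_t\|^2$. Define
$$\mathcal D(\rho)=\sup_{T\ge1}\operatorname{ent}(\Theta_T,\rho T)^2,\qquad \mathcal V(l)=\sup_{\theta\in\Theta,\ t\le l}\|\theta_t\|^2 .$$
Thus $\mathcal D(\rho)$ is the worst mean squared error of an optimal offline encoder that sees the whole trajectory and spends $\rho$ bits per round. The quantity $\mathcal V(l)$ is the largest squared displacement in $l$ rounds.

A *drift body* is a compact convex set $K=-K$ with nonempty interior. It defines a norm $\|\cdot\|_K$, a radius $\operatorname{rad}K=\max_{v\in K}\|v\|$, and the class $\Theta^K$ of paths whose steps lie in $K$. It is *unconditional* if it is invariant under sign changes of the coordinates.

Let $\Lambda(K)\subset L_2([0,1];\mathbb R^m)$ be the set of paths that start at zero and are $1$-Lipschitz for $\|\cdot\|_K$. In the spirit of [22], put
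$$\mathfrak h(K)=\sup_{\beta>0}\ \beta\operatorname{ent}(\Lambda(K),\beta).$$

**Lemma 1.** Let $K$ be a drift body.

(a) If $K$ is unconditional, then $\mathfrak h(K)\asymp\max_{v\in K}\|v\|_{2/3}$, with absolute constants. By comparison with Euclidean balls, $0<\mathfrak h(K)<\infty$ for every drift body.

(b) For the class $\Theta^K$ and every $\rho>0$,
$$\frac{\mathfrak h(K)}{4\rho}-\operatorname{rad}K\le\sqrt{\mathcal D(\rho)}\le\frac{2\mathfrak h(K)}{\rho}.$$

*Proof.* See Appendix.

### C. Gradient-Free Measurements

For $\nu>0$, smoothness gives
$$\Big|\frac{f_t(x+\nu u)-f_t(x)}{\nu}-\langle\nabla f_t(x),u\rangle\Big|\le\frac{L\nu}2\|u\|^2.\tag{1}$$
For $u\sim\mathcal N(0,I_m)$ and $g\in\mathbb R^m$, the Gaussian characteristic function and its gradient give
$$\mathbb E\cos\langle u,g\rangle=e^{-\|g\|^2/2},\qquad \mathbb E[u\sin\langle u,g\rangle]=g\,e^{-\|g\|^2/2}.\tag{2}$$
So a directional derivative known only modulo $2\pi$ still yields an estimator whose mean points along the gradient.

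## III. Online Trajectory Decoding

### A. Algorithm Description

The inputs are a resolution $\epsilon>0$ and a list of codes, defined below. The parameters are
$$b=3+\lceil\tfrac12\log_2n\rceil,\qquad r=\min\{q,B/b\},\qquad\gamma=10^{-6}/\kappa,\qquad\nu=\frac{\epsilon}{100m},$$
$$N=\lceil\max\{16\gamma^{-4},rD\}\rceil,\qquad\eta=\gamma N,\qquad\tau=3\lceil N/r\rceil+2D.$$
They satisfy
$$\tau\le8N/r,\qquad\tau\le C(D+1/r).\tag{3}$$

Time is divided into blocks of $\tau$ rounds. In block $k$, all agents hold the same decision $X_k$ and the same scale $s_k\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$. A block with $s_k=s$ is called a *visit* to $s$.

> **Algorithm 1: Phase Summation** (round $t$, point $X$, scale $s$, modulus $M=2^b$)
>
> 1. From the shared seed, draw $u\sim\mathcal N(0,I_m)$ and $\omega_1,\dots,\omega_n$ uniform on $[0,1)$, all independent.
> 2. Agent $i$ computes
> $$y_i=\frac{f_{i,t}(X+\nu u)-f_{i,t}(X)}{nL\nu s},\qquad Q_i=\Big\lfloor\frac{My_i}{2\pi}+\omega_i\Big\rfloor\bmod M.$$
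> 3. The network computes $Q=\sum_iQ_i\bmod M$.
> 4. Return $u$ and $\varphi=\frac{2\pi}M\big(Q+\sum_i(\frac12-\omega_i)\big)$.

One block has room for $N$ calls. The evaluations take $\lceil N/q\rceil$ rounds. The residues are then added along a breadth-first tree, least significant bits first, and the sums are broadcast back. With pipelining, each direction takes at most $\lceil Nb/B\rceil+D$ rounds.

**Codes.** For each scale $s$, a *code* specifies a countable set of words $z=(z_1,\dots,z_j)$, with $j\ge1$ and entries in $\mathbb R^m$. It also specifies costs $\ell_s(z)$ with $\sum_ze^{-\ell_s(z)}\le1$. The codes in the list are indexed by $\iota=1,2,\dots$

**Plans.** A *plan* at scale $s$ is a tuple
$$\zeta=\big(\iota;\ (n_1,l_1,z^1),\dots,(n_p,l_p,z^p)\big),\qquad p\ge1,\quad n_j\ge1,\quad l_j\ge0 .$$
Each $z^j$ is a word of code $\iota$ at scale $s$, or the empty word with cost zero.

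The plan divides the successive visits to $s$ into groups of sizes $n_1,\dots,n_p$. If group $j$ begins in block $k'$, its *anchor* is $a=\max\{k'-l_j,0\}$. At a visit $k$ in that group, the plan forecasts the minimizer to be
$$\hat\vartheta_k=X_a+z^j_{k-a}.$$
Here $X_0=0$, and entries with an index outside the word, including index zero, are zero. After its last group, the plan forecasts $X_k$. Its test vector is
$$\phi_k(\zeta)=(X_k-\hat\vartheta_k)/s,$$
which is known at the start of block $k$.

The prior $\pi_s$ is the probability distribution proportional to
$$2^{-\iota}\prod_{j=1}^p2^{-n_j-l_j-3}e^{-\ell_s(z^j)}.\tag{4}$$
Each factor in the product sums to at most $1/2$. Hence the numbers (4) sum to at most one, and $\pi_s(\zeta)$ is at least (4).

> **Algorithm 2: Online Trajectory Decoding (OTD)**
>
> Set $X_1=0$ and $s_1=\epsilon$. Set $W_s=\pi_s$ for every scale $s$. In block $k=1,2,\dots$:
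>
> 1. **Measure.** Play $X_k$. Call Algorithm 1 $N$ times with $(X_k,s_k)$, and put $G_k=\frac1N\sum_ju_j\sin\varphi_j$.
> 2. **Decode.** Define
> $$F_k(\zeta,d)=\exp\big(\eta\langle G_k-d,\phi_k(\zeta)\rangle-2\gamma\eta\|\phi_k(\zeta)\|^2\big),\qquad\Phi_k(d)=\sum_\zeta W_{s_k}(\zeta)F_k(\zeta,d).$$
> By a fixed rule, choose $d_k$ in the unit ball with $\Phi_k(d_k)\le2\min_{\|d\|\le1}\Phi_k(d)$. Multiply each $W_{s_k}(\zeta)$ by $F_k(\zeta,d_k)/2$.
> 3. **Descend.** Set $X_{k+1}=X_k-\gamma s_kd_k$.
> 4. **Zoom.** If $\frac1N\sum_j\cos\varphi_j<\frac12$, set $s_{k+1}=2s_k$. Otherwise set $s_{k+1}=\max\{\epsilon,s_k/2\}$.

Each exponent in step 2 is at most $\eta\|G_k-d\|^2/(8\gamma)$, so $\Phi_k$ is a finite convex function. Steps 2–4 use only information held by every agent.

**Remark 1.** The norm of $G_k$ can be of order $\sqrt{m/N}$, so a step along $G_k$ would have to be short. The decoder replaces $G_k$ by a vector of norm at most one that no plan of large prior weight can distinguish from the mean of $G_k$. The analysis needs only one such plan, namely one that follows the minimizer. The gradient itself is never reconstructed.

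### B. Dynamic Regret Analysis

Define
$$\vartheta_k=x^\star_{k\tau},\qquad e_k=\|X_k-\vartheta_k\|,\qquad w_k=\max_{(k-1)\tau\le t\le k\tau}\|x_t^\star-\vartheta_k\|,\qquad\tilde w_k=w_k\ln(2+w_k/\epsilon).$$
Note that $e_0=0$. Let $\mathbb E_k$ be conditional expectation at the start of block $k$, and put $h_k=\mathbb E_kG_k$. If the calls of block $k$ take place in rounds $t_1,\dots,t_N$, put
$$g_j=\nabla f_{t_j}(X_k)/L,\qquad a_k=\frac1N\sum_j\exp\Big(-\frac{\|g_j\|^2}{2s_k^2}\Big).$$

**Lemma 2.** The following hold in every block.

(a) $\|h_k\|\le1$, and $\mathbb E_k\exp(\eta\langle G_k-h_k,\phi\rangle)\le\exp(2\gamma\eta\|\phi\|^2)$ for every $\phi\in\mathbb R^m$.

(b) $s_k\langle h_k,X_k-\vartheta_k\rangle\ge a_ke_k^2/(2\kappa)-(w_k+\epsilon)e_k$.

(c) The conditional probability that the scale doubles is at least $0.99$ if $a_k\le1/4$, and at most $0.01$ if $a_k\ge4/5$.

*Proof.* (a) For one call, let $Y=\langle u,\phi\rangle\sin\varphi$, and let $Y'$ be an independent copy. Since $|Y|\le|\langle u,\phi\rangle|$, we have $|\mathbb E_kY|\le\|\phi\|$ and
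$$\mathbb E_ke^{Y-\mathbb E_kY}\le\mathbb E_k\cosh(Y-Y')\le\mathbb E_k\cosh(2Y)\le e^{2\|\phi\|^2}.$$
Apply this to $\gamma\phi$ and multiply over the $N$ independent calls.

(b) For every real $x$, the variable $\lfloor x+\omega_i\rfloor+\frac12-\omega_i-x$ is uniform on $(-\frac12,\frac12]$. Hence $\varphi\equiv\sum_iy_i+\psi\pmod{2\pi}$, where $\psi$ is symmetric and independent of $u$. Its variance is $\pi^2n/(3M^2)\le\pi^2/192$, so $\alpha:=\mathbb E\cos\psi\ge0.97$.

By (1), $\sum_iy_i$ differs from $\langle u,g_j\rangle/s_k$ by at most $\nu\|u\|^2/(2s_k)$. Using (2) and $\mathbb E\|u\|^4\le3m^2$, we get
$$\Big\|s_kh_k-\frac\alpha N\sum_jg_je^{-\|g_j\|^2/(2s_k^2)}\Big\|\le\nu m\le\epsilon,\qquad\Big|\mathbb E_k\frac1N\sum_j\cos\varphi_j-\alpha a_k\Big|\le0.005.\tag{5}$$
For the first bound, test against a unit vector and apply Cauchy–Schwarz.

Strong convexity and $\|\nabla f_{t_j}(\vartheta_k)\|\le Lw_k$ give $\langle g_j,X_k-\vartheta_k\rangle\ge e_k^2/\kappa-w_ke_k$. Together with (5), this proves (b).

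(c) By (5), the average cosine has mean at most $0.255$ in the first case and at least $0.77$ in the second. Its variance is at most $1/N$. Apply Chebyshev's inequality. ∎

Let $\chi_1,\chi_2,\dots$ be nonnegative numbers. A code *fits at scale $s$* if, for all $a\ge0$ and $j\ge1$, it has a word with $j$ entries such that
$$\sum_{i=1}^j\|z_i-(\vartheta_{a+i}-\vartheta_a)\|^2+\frac{s^2}N\ell_s(z)\le\sum_{i=1}^j\big(\gamma^4s^2+s\chi_{a+i}\big).\tag{6}$$
This condition concerns only offline descriptions of the minimizers. The next lemma turns it into an online guarantee.

**Lemma 3.** Let $\bar s\ge\epsilon$. Suppose that at every scale $s\ge\bar s$, some code $\iota(s)$ in the list fits, with the same numbers $\chi_k$. Put $\Omega=\sum_{s\ge\bar s}(\iota(s)-1)s^2$ and $J=\lceil T/\tau\rceil$. Then OTD satisfies
$$R_T\le CL\tau\Big(\Omega+\sum_{k=1}^J\big(\bar s^2+\chi_k^2+\tilde w_k^2\big)\Big).$$

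*Proof.* See Appendix.

Let $\mathcal R^\star(\Theta)$ be the infimum over algorithms of $\sup R_T/T$. The supremum is over all horizons $T$ and all losses whose minimizers form a path in $\Theta$.

**Theorem 1.** For every drift class $\Theta$,
$$c\mu\,\big[\mathcal D(2\lambda B)+\mathcal V(D)\big]\ \le\ \mathcal R^\star(\Theta)\ \le\ CL\,\big[\mathcal D(cr)+\mathcal V(D)\big].$$
The upper bound is attained by OTD. The lower bound holds for local losses with Hessian $\mu I$, even if every agent is given all of its own losses before the first round.

*Proof.* See Appendix.

**Remark 2.** Suppose that $B\le qb$, as with two function values and one bit. The two sides then differ by a factor $C\lambda\log n$ in the rate and a factor $C$ in the value. Neither factor depends on $m$ or on $\Theta$. For a general class, a constant change of rate may change $\mathcal D$ greatly. For drift bodies, Lemma 1(b) shows that it changes the bracket by only a constant factor.

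Let $R_T^\star(K)$ be the minimax regret at horizon $T$ over losses with $\delta_t\in K$ for all $t$.

**Theorem 2.** For every drift body $K$ and all sufficiently large $T$,
$$c\mu\Big(\frac{\mathfrak h(K)}{\lambda B}+D\operatorname{rad}K\Big)^2\le\frac{R_T^\star(K)}T\le CL\Big(\frac{\mathfrak h(K)}r+D\operatorname{rad}K\Big)^2.$$
The upper bound holds for all $T$. If $K$ is unconditional, the lower bound holds with $\min\{q,\lambda B\}$ in place of $\lambda B$. In that case, on every graph and for every $B\ge qb$,
$$\frac{R_T^\star(K)}T\asymp\mu\Big(\frac1q\max_{v\in K}\|v\|_{2/3}+D\max_{v\in K}\|v\|\Big)^2.\tag{7}$$

*Proof.* See Appendix.

The next bound has the form used in [1]. It needs no bound on the speed or on the initial error.

**Theorem 3.** For every drift body $K$ and every $\epsilon>0$, there is a code with which OTD satisfies, for all losses and all $T$,
$$R_T\le CL\Big[\frac{\mathfrak h(K)^2}{r^2}\sum_{t=1}^T\|\delta_t\|_K^2+\tau^2\sum_{t=1}^T\|\delta_t\|^2\ln^2\Big(2+\frac{\tau\|\delta_t\|}\epsilon\Big)+\epsilon^2(T+\tau)\Big].$$

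*Proof.* See Appendix.

Finally, the class need not be known.

**Theorem 4.** For every $\epsilon>0$, there is one list of codes with the following property. For every drift class $\Theta$ with $\mathcal V(\tau)\le\epsilon^2$, all losses whose minimizers form a path in $\Theta$, and all $T$, OTD satisfies
$$R_T\le CL\big[\mathcal D(cr)+\epsilon^2\big]T+C_\Theta .$$
The constant $C_\Theta$ depends on $\Theta$ and the problem parameters, but not on $T$ or the losses.

*Proof.* See Appendix.

**Remark 3.** The decoder is not efficient for a general code. For unconditional $K$, the upper bound of Theorem 2 holds with $\mathfrak h(K)\ln(2m)$ in place of $\mathfrak h(K)$ for a decoder that uses polynomially many real operations. The construction is at the end of the Appendix.

## IV. Examples

The examples are consequences of the theorems; no simulations are reported. Take $q=1$ and $B=b$. Hölder's inequality evaluates the maxima in (7).

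**Table II. Minimax regret per round, divided by $\mu$.**

| Steps of the minimizer | $\max_{v\in K}\lVert v\rVert_{2/3}$ | Order of regret |
|---|---|---|
| Unit $\ell_2$ ball | $m$ | $m^2+D^2$ |
| Unit $\ell_1$ ball | $\sqrt m$ | $m+D^2$ |
| Unit $\ell_p$ ball, $1\le p\le2$ | $m^{3/2-1/p}$ | $m^{3-2/p}+D^2$ |
| Ellipsoid with semi-axes $\sigma_1\ge\dots\ge\sigma_m$ | $\sum_i\sigma_i$ | $(\sum_i\sigma_i)^2+D^2\sigma_1^2$ |

For ellipsoids, the regret therefore stays bounded as $m\to\infty$ exactly when the semi-axes are summable. In every row, the gradients may be dense and the Hessians may change arbitrarily between rounds.

The usual estimator does not benefit from such structure. Take $f_t(x)=\frac12\|x-tv\|^2$ and the iteration $x_{t+1}=x_t-\eta_0u_tu_t^\top(x_t-tv)$. This is two-point gradient descent with vanishing smoothing. Its mean-square contraction factor is $1-2\eta_0+(m+2)\eta_0^2$, so stability requires $\eta_0<2/(m+2)$. Its mean lag tends to $v/\eta_0$. Its long-run regret per round is thus at least $m^2\|v\|^2/8$, although the minimizer moves along a line.

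In contrast, suppose the minimizer moves at speed at most $\bar v$ in an unknown subspace of dimension $m_0\ge1$. Apply Theorem 4 with $\epsilon=\tau\bar v$, and Lemma 1 with a thin ellipsoid around that subspace. The long-run regret per round is at most $CL(m_0+D)^2\bar v^2$, for every $m$.

## V. Conclusions

For smooth and strongly convex losses, the cost of compressed gradient-free tracking is the cost of describing the minimizer's trajectory, plus the cost of network delay. Gradient variation and heterogeneity do not enter. The dimension enters only through the entropy of the trajectories.

The algorithm uses exact function values, shared randomness and a spanning tree. It designs its own messages, whereas [1] accepts a prescribed compressor. The dependence on $\kappa$ has not been optimized. Three questions remain open: the factor $\lambda\log n$ between the bandwidth bounds, the lower bound in $q$ for bodies that are not unconditional, and efficient decoding for general bodies.

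## Appendix

### Some Basic Lemmas

**Lemma 4.**

(a) For every $\xi>0$, the real functions on $[0,1]$ that vanish at zero and have total variation at most one can be covered by $2^{C/\xi}$ balls of radius $\xi$ in $L_2$, where $C$ is absolute. This is [23, Theorem 2.7.5], applied to the two monotone parts.

(b) For $P\ge8$, there are at least $2^{P/8}$ vectors in $\{-1,1\}^P$ with pairwise Hamming distances at least $P/8$ [24, Lemma 2.9].

**Lemma 5.** For a drift class, put $A(l)=\max_{T\le l}\sup_{\theta\in\Theta}\|\theta\|_T$. Then $\sqrt{\mathcal V}$ is subadditive, and $\mathcal V(l)\le81A(l)^2$.

*Proof.* Subadditivity follows from shift invariance. The case $l=1$ is immediate. If $2t\le l$, write $\theta_t=\theta_{t+j}-(\theta_{t+j}-\theta_t)$ and take the root mean square over $j=1,\dots,t$. This gives $\|\theta_t\|\le(\sqrt2+1)A(l)$. For $l\ge2$, conclude with subadditivity and $l\le3\lfloor l/2\rfloor$. ∎

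### Proof of Lemma 1

Put $S=\max_{v\in K}\sum_i|v_i|^{2/3}$.

*Upper bound in (a).* Fix $\beta>0$ and put $y=\beta/S$. For $\theta\in\Lambda(K)$, let $v_i=\int_0^1|\dot\theta_i|$. Then $v\in K$, because $K$ is convex and unconditional. Put $p_i=\lfloor yv_i^{2/3}\rfloor$, so that $\sum_ip_i\le\beta$.

We first count the set $\mathcal P$ of vectors $p$ that arise. Draw $p$ uniformly from $\mathcal P$, together with a corresponding $v$. Then $\bar v=\mathbb Ev\in K$. Since $p_i$ is an integer,
$$\mathbb Ep_i\le\mathbb Ep_i^{3/2}\le y^{3/2}\bar v_i .$$
A nonnegative integer variable of mean $x$ has entropy at most $\ln(1+x)+x\ln(1+1/x)\le Cx^{2/3}$. Subadditivity of entropy gives $\ln|\mathcal P|\le Cy\sum_i\bar v_i^{2/3}\le C\beta$.

Now fix $p$. If $p_i=0$, approximate $\theta_i$ by zero, with squared error at most $v_i^2\le v_i^{2/3}/y^2$. If $p_i\ge1$, the variation of $\theta_i$ is at most $(2p_i/y)^{3/2}$. By Lemma 4(a), $Cp_i$ bits then give squared error at most $8p_i/y^3\le8v_i^{2/3}/y^2$. Hence $\operatorname{ent}(\Lambda(K),C\beta)\le\sqrt8\,S^{3/2}/\beta$.

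*Lower bound in (a).* Let $v\ge0$ attain $S$. The box $\prod_i[-v_i,v_i]$ lies in $K$. Take $y$ so large that $p_i=\lceil yv_i^{2/3}\rceil\le2yv_i^{2/3}$ for all $i$, and $P=\sum_ip_i\ge8$.

In each coordinate with $v_i>0$, place $p_i$ adjacent tent functions of width $1/p_i$ and slopes $\pm v_i$. These $P\ge yS$ tents are orthogonal. Each has squared norm $v_i^2/(12p_i^3)\ge1/(96y^3)$. All their signed sums lie in $\Lambda(K)$. Lemma 4(b) gives $\mathfrak h(K)\ge cP\sqrt{P/y^3}\ge cS^{3/2}$.

*Part (b).* Linear interpolation on the grid $\{t/T\}$ maps $\Theta_T^K/T$ into $\Lambda(K)$. Project the centers of a cover of $\Lambda(K)$ orthogonally onto the space of such interpolants. Since $\int_0^1\|(1-t)x+tx'\|^2dt\ge\|x'\|^2/4$, we obtain
$$\operatorname{ent}(\Theta^K_T,\beta)\le2T\operatorname{ent}(\Lambda(K),\beta).$$
Taking $\beta=\rho T$ gives the upper bound.

Conversely, every path of $\Lambda(K)$ is within $(\operatorname{rad}K)/T$ of the step function formed from its grid values. Therefore
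$$T\operatorname{ent}(\Lambda(K),\beta)\le\operatorname{ent}(\Theta_T^K,\beta)+\operatorname{rad}K .$$
Choose $\beta$ with $\beta\operatorname{ent}(\Lambda(K),\beta)\ge\mathfrak h(K)/2$. If $\beta<\rho$, then $\mathfrak h(K)\le2\rho\operatorname{rad}K$ and the lower bound is trivial. Otherwise take $T=\lfloor\beta/\rho\rfloor\ge\beta/(2\rho)$. ∎

### Auxiliary Results

Unless stated otherwise, sums over $k$ run from $1$ to $J$. The variables $s_k$ and $e_k$ are bounded for each $k$, because $s_k\le2^k\epsilon$.

**Lemma 6.**
$$\mathbb E\sum_ks_k^2\le64\,\mathbb E\sum_k(e_k^2+w_k^2+\epsilon^2),\tag{8}$$
$$\mathbb E\sum_ke_k^2\le40\,\mathbb E\sum_ka_ke_k^2+C\sum_k\tilde w_k^2.\tag{9}$$

*Proof.* Smoothness gives $\|g_j\|\le e_k+w_k$. If $s_k\ge2(e_k+w_k)$, then $a_k\ge e^{-1/8}>4/5$, and Lemma 2(c) gives $\mathbb E_ks_{k+1}^2\le\epsilon^2+s_k^2/2$. Otherwise $s_{k+1}^2\le16(e_k+w_k)^2$. Summing over $k$ proves (8).

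For (9), use the potential $\Psi(e,s)=e^2\ln(1+e/s)$. We claim that
$$\mathbb E_k\Psi(e_k,s_{k+1})-\Psi(e_k,s_k)\le-\tfrac15e_k^2+4a_ke_k^2+w_k^2.\tag{10}$$
A change of scale increases $\Psi$ by at most $e_k^2\ln2$. This proves (10) if $a_k>1/4$ or $e_k\le w_k$.

In the remaining case, some $\|g_j\|$ is at least $1.6s_k$, so $e_k\ge0.8s_k$. Doubling the scale then lowers $\Psi$ by at least $e_k^2\ln(1.8/1.4)\ge e_k^2/4$. It has probability at least $0.99$, and (10) follows.

Next, $\Psi$ is convex and increasing in $e$, with derivative at most $3e\ln(1+e/s)$. Also $e_k\le e_{k-1}+2\gamma s_k+w_k$. Therefore
$$\Psi(e_k,s_k)-\Psi(e_{k-1},s_k)\le6\gamma e_k^2+3e_kw_k\ln(1+e_k/\epsilon)\le\tfrac1{10}e_k^2+C\tilde w_k^2.\tag{11}$$
The last step uses Young's inequality and $\ln(1+e/\epsilon)\le\ln(1+w/\epsilon)+\sqrt{e/w}$ for $w>0$.

Add (10) and (11), and sum over $k$. Since $\Psi\ge0$ and $\Psi(e_0,s_1)=0$, we obtain (9). ∎

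**Lemma 7.** Under the hypotheses of Lemma 3,
$$\mathbb E\sum_ks_k\langle h_k-d_k,X_k-\vartheta_k\rangle\le\Omega+\mathbb E\sum_k\Big(16\gamma e_k^2+8\gamma s_k^2+\frac{8e_k\chi_k}{\gamma^2}+2\bar se_k\Big).$$

*Proof.* A block with $s_k<\bar s$ contributes at most $2\bar se_k$. Fix a scale $s\ge\bar s$, and put
$$V=\{k\le J:s_k=s\},\qquad U=\{k\le J:e_k>\gamma s\}.$$

*Step 1: A bound for all plans.* Let $Z$ be the total weight at scale $s$ after block $J$, and let
$$Z'=\sum_\zeta\pi_s(\zeta)\exp\sum_{k\in V}\big(\eta\langle h_k-G_k,\phi_k(\zeta)\rangle-2\gamma\eta\|\phi_k(\zeta)\|^2\big).$$
After a visit $k$, the total weight is $\Phi_k(d_k)/2\le\Phi_k(h_k)$. The scale and the test vectors are known at the start of the block. Lemma 2(a) therefore gives $\mathbb EZ\le1$ and $\mathbb EZ'\le1$.

Put $Y=Z+Z'-2$. Then $\mathbb EY\le0$ and $\ln(ZZ')\le Y$. Also $Y=0$ if $V$ is empty. Keeping one term from each of $Z$ and $Z'$ shows that, simultaneously for all plans,
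$$\sum_{k\in V}\langle h_k-d_k,\phi_k(\zeta)\rangle\le4\gamma\sum_{k\in V}\|\phi_k(\zeta)\|^2+\frac{2\ln(1/\pi_s(\zeta))+|V|+Y}\eta.\tag{12}$$
The plan may thus be chosen in hindsight.

*Step 2: Choosing the plan.* Suppose $V$ is nonempty. Give each $k\in V$ the anchor $\max\{a\le k:e_a\le\gamma s\}$, which exists because $e_0=0$. Visits with the same anchor form a group.

For a group with anchor $a$ and last visit $k$, call $\{a+1,\dots,k\}$ its window. The windows are disjoint subsets of $U$. For each nonempty window, take the word of code $\iota(s)$ given by (6). For an empty window, take the empty word. This defines a plan $\zeta$, and (4) gives
$$\ln(1/\pi_s(\zeta))\le\iota(s)-1+5|V|+|U|+\sum_j\ell_s(z^j).\tag{13}$$

Let $\mathcal E$ be the total squared error of these words on their windows. By (6),
$$\mathcal E+\frac{s^2}N\sum_j\ell_s(z^j)\le\sum_{k\in U}(\gamma^4s^2+s\chi_k).\tag{14}$$
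The forecast error $\xi_k=\hat\vartheta_k-\vartheta_k$ is the error at the anchor plus the error of the word. Hence
$$\sum_{k\in V}\|\xi_k\|^2\le2\gamma^2s^2|V|+2\mathcal E.\tag{15}$$

*Step 3: Summing over scales.* We have $X_k-\vartheta_k=s\phi_k+\xi_k$, and
$$s\langle h_k-d_k,\xi_k\rangle\le\gamma s^2+\frac{\|\xi_k\|^2}\gamma,\qquad4\gamma\|s\phi_k\|^2\le8\gamma e_k^2+\frac{\|\xi_k\|^2}\gamma .$$
Multiply (12) by $s^2$, and use (13)–(15) and $1/\eta\le\gamma^3/16$. This gives
$$\sum_{k\in V}s\langle h_k-d_k,X_k-\vartheta_k\rangle\le8\gamma\sum_{k\in V}(e_k^2+s^2)+\sum_{k\in U}\Big(5\gamma^3s^2+\frac{4s\chi_k}\gamma\Big)+(\iota(s)-1)s^2+\frac{s^2Y}\eta .$$
This also holds when $V$ is empty.

Take expectations and sum over the scales between $\bar s$ and $2^J\epsilon$. Block $k$ belongs to $U$ only for scales $s<e_k/\gamma$. Over those scales, $\sum s\le2e_k/\gamma$ and $\sum s^2\le4e_k^2/(3\gamma^2)$. The claim follows. ∎

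### Proof of Lemma 3

The descent step and the definition of $w_k$ give
$$\|X_{k+1}-\vartheta_k\|^2\le e_k^2-2\gamma s_k\langle d_k,X_k-\vartheta_k\rangle+\gamma^2s_k^2,\qquad e_k^2\le\|X_k-\vartheta_{k-1}\|^2+2e_kw_k .$$
Since $X_1=\vartheta_0$, telescoping yields
$$\sum_ks_k\langle d_k,X_k-\vartheta_k\rangle\le\sum_k\Big(\frac\gamma2s_k^2+\frac{e_kw_k}\gamma\Big).$$
Add Lemma 7 and apply Lemma 2(b):
$$\frac1{2\kappa}\mathbb E\sum_ka_ke_k^2\le\Omega+\mathbb E\sum_k\Big(16\gamma(e_k^2+s_k^2)+\frac{8}{\gamma^2}e_k(\chi_k+w_k+\bar s)\Big).$$

Insert this in (9), and use (8). On the right, $\mathbb E\sum_ke_k^2$ has the coefficient $80\kappa\cdot16\gamma\cdot65<0.1$. Young's inequality for the remaining products gives
$$\mathbb E\sum_ke_k^2\le C\Big(\Omega+\sum_k(\bar s^2+\chi_k^2+\tilde w_k^2)\Big).$$
Finally, smoothness gives $R_T\le L\tau\,\mathbb E\sum_k(e_k^2+w_k^2)$. ∎

### Proof of Theorem 1

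From here on, put $H=\gamma^4N/8$ and $\rho=\gamma^4r/64$. Then $H\ge2$, and $\rho\tau\le H$ by (3).

*Upper bound.* We may assume that $\Theta$ contains a nonzero path. Take $\epsilon^2\ge\mathcal V(\tau)$, so that $w_k\le\epsilon$. Put
$$\bar s^2=16\gamma^{-4}(\mathcal D(\rho)+\epsilon^2).$$
For each $j\ge1$, cover $\Theta_{j\tau}$ by at most $2^{Hj}$ balls with rational centers and squared radius $\mathcal D(\rho)+\epsilon^2$. Average each center over blocks. This gives a set $\mathcal Z_j$ of words with $j$ entries.

By shift invariance and Jensen's inequality, for every $a$ some $z\in\mathcal Z_j$ satisfies
$$\sum_{i=1}^j\|z_i-(\vartheta_{a+i}-\vartheta_a)\|^2\le2j(\mathcal D(\rho)+\epsilon^2)+2j\epsilon^2\le\tfrac14j\gamma^4\bar s^2.\tag{16}$$
Give these words the cost $2Hj=\gamma^4Nj/4$. This defines a code, and it fits with $\chi_k=0$ at every scale $s\ge\bar s$.

Use this code alone, with $\epsilon^2=\mathcal V(\tau)$. For $T>\tau$, Lemma 3 gives $R_T\le CL(\mathcal D(\rho)+\mathcal V(\tau))T$. The same bound holds for $T\le\tau$, because the decision is then zero.

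By (3) and subadditivity, $\mathcal V(\tau)\le C\mathcal V(D)+C\mathcal V(l)$, where $l=\lceil1/r\rceil$. If $r\ge1$, then $l\le D$. If $r<1$, then $\rho l<1$. For $T\le l$, the covers in the definition of $\mathcal D(\rho)$ then consist of one ball, which contains zero. Hence $A(l)\le2\sqrt{\mathcal D(\rho)}$, and Lemma 5 gives $\mathcal V(l)\le C\mathcal D(\rho)$.

*Lower bound.* Choose an informed agent $i_0$. For $\theta\in\Theta$, set
$$f_{i_0,t}(x)=\tfrac\mu2\|x\|^2-n\mu\langle\theta_t,x\rangle,\qquad f_{i,t}(x)=\tfrac\mu2\|x\|^2\quad(i\ne i_0).\tag{17}$$
The regret of a decision $x$ in round $t$ is $\frac\mu2\|x-\theta_t\|^2$. We draw $\theta$ at random, so it suffices to consider deterministic algorithms.

First, separate $i_0$ from another agent by a cut of $\lambda$ edges. That agent has at most $2^{\lambda BT}$ possible decision sequences. Let $0<\xi<\operatorname{ent}(\Theta_T,2\lambda BT)$. A maximal subset of $\Theta_T$ with pairwise distances greater than $\xi$ has more than $2^{2\lambda BT}\ge2\cdot2^{\lambda BT}$ elements. Draw $\theta$ uniformly from it.

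Each decision sequence is within $\xi/2$ of at most one element. The expected regret is therefore at least $\mu T\xi^2/16$. This gives $\mathcal R^\star(\Theta)\ge\mu\mathcal D(2\lambda B)/16$.

Second, place $i_0$ at distance $D$ from another agent. That agent's first $D$ decisions do not depend on the path. For $T\le D$, draw either a given path $\theta$ or the zero path, with equal probabilities. The expected regret is at least $\mu T\|\theta\|_T^2/8$. Lemma 5 gives $\mathcal R^\star(\Theta)\ge c\mu\mathcal V(D)$.

Neither argument restricts what $i_0$ knows. ∎

### Proof of Theorem 2

For $\Theta^K$ we have $\mathcal V(D)=(D\operatorname{rad}K)^2$. The upper bound follows from Theorem 1 and Lemma 1(b).

Each lower bound above uses a fixed pair of agents and a distribution on paths of some finite length $T_0$. Concatenating the steps of independent copies gives a path in $\Theta^K$. Given the earlier copies, the agents' states and the current starting point are fixed, so the same bound applies to the next copy. Thus, for every $T\ge T_0$, at least half of the per-round bound survives. With Lemma 1(b), this proves the first lower bound.

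Now let $K$ be unconditional, and let $v\ge0$ attain $S=\max_{v\in K}\sum_i|v_i|^{2/3}$. By Lemma 1(a), it remains to prove a per-round bound $c\mu S^3/q^2$.

Put $y=S/(32q)$. Fewer than $32q$ coordinates have $v_i^{2/3}>y$. If they contribute at least $S/2$, Hölder's inequality gives $S^{3/2}\le Cq\operatorname{rad}K$, and the delay bound suffices.

Otherwise, keep only the coordinates with $0<v_i^{2/3}\le y$. Put $l_i=\lceil yv_i^{-2/3}\rceil\le2yv_i^{-2/3}$, and let $T_0$ be a common multiple of the numbers $2l_i$. In coordinate $i$, fill the horizon with adjacent discrete tents of duration $2l_i$ and slopes $\pm v_i$.

These tents are orthogonal in $\mathbb R^{mT_0}$. Each has squared norm at least $\frac23v_i^2l_i^3\ge\frac23y^3$. Their number is
$$P=T_0\sum_i\frac1{2l_i}\ge\frac{T_0S}{8y}=4qT_0 .$$
Let $\theta$ be their linear combination with a coefficient vector $\xi$ uniform on $[-1,1]^P$. Its steps lie in $K$.

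Under (17), each evaluation by $i_0$ reveals one linear functional of $\xi$, and the other evaluations reveal nothing. So the whole network makes at most $(q+1)T_0\le P/2$ adaptive linear measurements. Project one agent's decision sequence onto the span of the tents, and call the coefficients $\hat\xi$.

Suppose for a moment that $\xi$ is standard Gaussian. Given the measurements, it is then a standard Gaussian on an affine subspace of dimension at least $P/2$. For $\delta=10^{-5}$, Markov's inequality applied to $\exp(-\|\xi-\hat\xi\|^2/\delta)$ gives
$$\Pr\big(\|\xi-\hat\xi\|^2\le\delta P\big)\le e^P(1+2/\delta)^{-P/4}.$$
The uniform density is at most $3^P$ times the Gaussian density. Under the uniform law, the same event therefore has probability at most $\big(3e(\delta/2)^{1/4}\big)^P\le1/2$.

The expected regret is thus at least $c\mu y^3P\ge c\mu T_0S^3/q^2$. Concatenate as before. ∎

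### Proof of Theorem 3

Write $\mathfrak h=\mathfrak h(K)$. At scale $s$, put $\sigma=\gamma^2sH/(6\mathfrak h)$. By Lemma 1(b), for each $P\ge1$ the set $\sigma\Theta_P^K$ has a cover by at most $2^{HP}$ balls of radius $3\sigma\mathfrak h/H=\gamma^2s/2$.

A word is specified by $P$, a center of this cover, and a nonempty subset of $\{1,\dots,P\}$. It lists the entries of the center at that subset, and its cost is $2HP$. This is a code, because $\sum_P2^{(H+1)P}e^{-2HP}\le1$.

Put $\Delta_k=\vartheta_k-\vartheta_{k-1}$. Given a window, split each $\Delta_k$ into $\max\{1,\lceil\|\Delta_k\|_K/\sigma\rceil\}$ equal steps, which lie in $\sigma K$. Let $P$ be the total number of steps. Approximate the refined path by a center, and keep the entries at the original times. The left side of (6) is then at most
$$\tfrac12\gamma^4s^2P\le\sum_{k\in\text{window}}\big(\tfrac12\gamma^4s^2+s\chi_k\big),\qquad\chi_k=\frac{24\,\mathfrak h\|\Delta_k\|_K}{\gamma^2N}.\tag{17}$$
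So the code fits at every scale.

Freeze the losses after round $T$, and apply Lemma 3 with $\bar s=\epsilon$. By (3) and Cauchy–Schwarz,
$$\tau\chi_k^2\le\frac{C\mathfrak h^2}{r^2}\sum_{t\in\text{block }k}\|\delta_t\|_K^2 .$$
The function $\Gamma(w)=w^2\ln^2(2+w/\epsilon)$ is convex and increasing, and $w_k\le\sum_{t\in\text{block }k}\|\delta_t\|$. Hence $\tau\tilde w_k^2\le\sum_{t\in\text{block }k}\Gamma(\tau\|\delta_t\|)$. Summing over blocks completes the proof. ∎

### Proof of Theorem 4

Let code 1 be the code of Theorem 3 for the Euclidean unit ball. By Lemma 1(a), the entropy constant of this ball is at most $Cm$. Since $\|\Delta_k\|\le\epsilon$, inequality (17) shows that code 1 fits with $\chi_k=0$ at all scales $s\ge Cm\epsilon$.

Each remaining code is specified by an integer $j_0$ and sets $\mathcal Z_j\subset(\mathbb Q^m)^j$ with $|\mathcal Z_j|\le2^{2Hj}$, for $j\le j_0$. A word with $j$ entries is a concatenation of $\lfloor j/j_0\rfloor$ pieces from $\mathcal Z_{j_0}$ and, if needed, one piece from $\mathcal Z_{j\bmod j_0}$. Each piece after the first is translated by the last entry before it.

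The cost of such a word is $2Hj$. This is admissible because $\sum_j(2/e)^{2Hj}\le1$. There are countably many such codes, and we list them all.

Given $\Theta$, take $\bar s$ and the sets $\mathcal Z_j$ from (16). Modify $\mathcal Z_{j_0}$ by letting the last entry of each word range over a rational $\epsilon$-net of the ball of radius $(j_0+1)\epsilon$. This multiplies its size by at most $(Cj_0)^m$, which is at most $2^{Hj_0}$ for large $j_0$. The resulting code has some index $\iota_\Theta$ in the list.

To describe a window, choose each piece by (16). Choose the last entry of each full piece so that the accumulated error there is at most $\epsilon$. This is possible by induction, because the true displacement over a piece is at most $j_0\epsilon$.

The total squared error is at most $2j\epsilon^2+\frac12j\gamma^4\bar s^2\le\frac58j\gamma^4\bar s^2$. The cost term in (6) is $\frac14j\gamma^4s^2$. So this code fits with $\chi_k=0$ for all $s\ge\bar s$.

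Apply Lemma 3 with $\iota(s)=\iota_\Theta$ for $s<Cm\epsilon$, and $\iota(s)=1$ otherwise. Then $\Omega\le C\iota_\Theta m^2\epsilon^2$, which does not depend on $T$. ∎

### Proof of the Claim in Remark 3

Let $v\ge0$ attain $S$. All $v_i$ are positive, because $K$ has nonempty interior and $x^{2/3}$ has infinite slope at zero. First-order optimality gives $\sum_i|x_i|v_i^{-1/3}\le S\|x\|_K$ for all $x$.

At scale $s$, let coordinate $i$ of a word start from zero and move on the lattice of mesh $\sigma_i=\gamma^2sv_i^{1/3}/(2\sqrt S)$. A word with $j$ entries and $P$ unit lattice moves in total has cost $3j+P\ln(2m)$. This is a code, because $\sum_je^{-3j}(1+2/m)^{mj}\le1$.

To follow a path, move each coordinate towards its target by the largest multiple of $\sigma_i$ that does not overshoot. The gap stays below $\sigma_i$, and the total movement is at most that of the target. Since $\sum_i\sigma_i^2=\gamma^4s^2/4$, condition (6) holds with
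$$\chi_k=\frac{2\ln(2m)S^{3/2}\|\Delta_k\|_K}{\gamma^2N}.$$
Lemma 3, with $\bar s=\epsilon=\tau\operatorname{rad}K$, gives the stated regret for $T>\tau$. Shorter horizons are handled as in Theorem 1.

Since $S^{3/2}\le m\operatorname{rad}K$, no coordinate needs more than $Cm$ moves in one block. Discard all other words. For a group with given visits, anchor and number of entries, the sum over words then factorizes over coordinates. Each factor is computed by a forward recursion on at most $CmT$ lattice points.

A second recursion over the group boundaries evaluates $\Phi_k$ and its gradient, up to an irrelevant normalizing constant. In this recursion, the sums over parameters beyond the elapsed time are geometric series. Finally, $\ln\Phi_k$ is convex, and the logarithm of its Lipschitz constant is polynomially bounded. The ellipsoid method therefore minimizes it within $\ln2$ in polynomially many real operations. ∎
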